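# A Short Proof of the Worst Case System Time Formula for Robust Multi-Server Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandi, Bertsimas and Youssef determined the worst case system time in a first-come first-serve multi-server queue whose service times lie in their polyhedral uncertainty set. We give a self-contained proof in three short steps, based on sorting the service times. It works for every parameter value for which the set is nonempty. Their closed form bounds, which assume a common tail coefficient and a traffic intensity below one, follow for empty and nonempty initial buffers. The argument also yields their bounds for $m$-server queues in series, with service times indexed by the order of arrival at each queue. Two statements in their manuscript need an omitted additive constant restored. Their exact formula for queues in series holds as an upper bound, but we show that it can fail as an equality.

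*Key words:* Transient Queueing Theory, Robust Optimization, Multi-Server Queues, Rearrangement

## 1. Introduction

The recursion of Lindley (1952) expresses the system time in a single-server queue as a maximum of partial sums. With several servers, jobs can overtake one another, and the dynamics involve order statistics (Kiefer and Wolfowitz (1955), Krivulin (1994)). Robust queueing theory replaces distributional assumptions by constraints on partial sums and asks for the worst case. Bertsimas et al. (2011) took this approach to single-server queues in series, and Bandi et al. (2015) to multi-server queues.

The manuscript *Robust Transient Multi-Server Queues and Feedforward Networks* by Bandi, Bertsimas and Youssef, henceforth BBY, treats the transient regime. Its central result is that the worst case in an $m$-server queue is given by a Lindley formula along every $m$-th job (Proposition 1), which leads to closed form bounds (Theorems 3 and 4). Our numbering and corrections refer to this manuscript. We have not checked them against the journal version, Bandi et al. (2018).

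The proof in BBY extends that of Bandi et al. (2015), and we know of no simpler one in the literature. It is an induction on the job index, with a hypothesis that ranges over all future service times. It invokes a proposition of the earlier paper on queues without overtaking, splits into cases according to the previous job on the same server, and ends by computing a maximizer.

### Contributions

We replace this induction by a comparison of two sample paths. Given any service times, we raise each one to the maximum of its block of $m$ jobs and then sort the blocks. The new vector is feasible, it delays the last job at least as much as the old one, and it obeys Lindley's recursion. No optimization problem has to be solved. The proof also gives the exact formula when the variability parameter $\Gamma_m$ is negative, where BBY have only an upper bound.

Several ingredients are borrowed. The insight that nondecreasing service times prevent overtaking and give the worst case is due to Bandi et al. (2015) and BBY, as are the closed form expressions. Tracing a delay back along a chain of jobs is the critical path argument of scheduling theory, as in Graham (1966). Composing bounds along a series of queues is standard in max-plus network calculus (Chang (2000); Fidler et al. (2016), Lemma 5). Our contribution is to combine the backward trace with the sorting operation. None of these works is needed to check the proofs.

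Section 2 sets up the model. Section 3 proves the main theorem and the closed form bounds. Section 4 treats queues in series, and Section 5 concludes.

## 2. Framework

Jobs $1,\dots,n$ arrive at an $m$-server first-come first-serve (FCFS) queue at times $A_i=T_1+\dots+T_i$, where $T_i\ge0$. Their service times are $X_1,\dots,X_n$. Job $i$ starts service once it has arrived and fewer than $m$ earlier jobs remain. Its completion time is therefore

$$C_i=\max(A_i,L_i)+X_i, \tag{1}$$

where $L_i$ is the $m$-th largest of $C_1,\dots,C_{i-1}$, and $L_i=-\infty$ for $i\le m$. The system time of job $n$ is $S_n=C_n-A_n$.

### 2.1. Uncertainty Modeling

Partition the jobs into the *blocks*

$$K_0=\{1,\dots,m\},\quad K_1=\{m+1,\dots,2m\},\quad\dots,\quad K_\nu=\{\nu m+1,\dots,n\},$$

where $\nu=\lceil n/m\rceil-1$. This is the partition displayed in BBY. (They write $\nu=\lfloor n/m\rfloor$, which would leave $K_\nu$ empty when $m$ divides $n$.) Let

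$$r(b)=n-(\nu-b)m\in K_b,\qquad b=0,\dots,\nu .$$

Call a set of jobs *scattered* if it contains at most one job from each block.

**Assumption 1.** *Fix $\lambda,\mu>0$, tail coefficients $\alpha_a,\alpha_s\in(1,2]$, real parameters $\gamma_a,\Gamma_a,\gamma_m,\Gamma_m$, and an initial buffer $0\le n_0\le n$.*

**(a)** *The set $\mathcal U^a$ consists of all $\mathbf T\ge0$ with $T_1=\dots=T_{n_0}=0$ such that*

$$\sum_{i=n_0+1}^nT_i\ \ge\ \tau:=\frac{n-n_0}{\lambda}-\gamma_a(n-n_0)^{1/\alpha_a},$$

$$\sum_{i=k+1}^nT_i\ \ge\ \frac{n-k}{\lambda}-\Gamma_a(n-k)^{1/\alpha_a}\qquad\text{for } n_0\le k\le n.$$

**(b)** *The set $\mathcal U^m$, assumed nonempty, consists of all $\mathbf X\ge0$ such that, for every scattered set $I$,*

$$\sum_{i\in I}X_i\ \le\ \frac{|I|}{\mu}+\Gamma_m|I|^{1/\alpha_s},$$

$$\sum_{i\in I}X_i\ \le\ G:=\frac{\nu+1}{\mu}+\gamma_m(\nu+1)^{1/\alpha_s}\qquad\text{if } |I|=\nu+1.$$

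These are the sets of BBY, with the nonnegativity of times written out.

### 2.2. Performance Metrics

The quantities of interest are

$$\widehat S_n(\mathbf T)=\max_{\mathbf X\in\mathcal U^m}S_n\qquad\text{and}\qquad \widehat S_n=\sup_{\mathbf T\in\mathcal U^a}\widehat S_n(\mathbf T).$$

We write $\rho=\lambda/(m\mu)$ and $a^+=\max(a,0)$.

## 3. Analysis of a Single Queue

### 3.1. Worst Case Behavior

**Theorem 1. (Worst Case System Time in a Multi-Server Queue)** *Under Assumption 1(b), for every $\mathbf T\ge0$,*

$$\widehat S_n(\mathbf T)=\max_{0\le k\le\nu}\left(\max_{\mathbf X\in\mathcal U^m}\sum_{b=k}^{\nu}X_{r(b)}-\sum_{i=r(k)+1}^nT_i\right). \tag{2}$$

*Proof of Theorem 1.* Let

$$F(\mathbf X)=\max_{0\le k\le\nu}\Big(A_{r(k)}+\sum_{b=k}^\nu X_{r(b)}\Big).$$

After adding $A_n$ to both sides, Eq. (2) says that $C_n$ and $F$ have the same maximum over $\mathcal U^m$. It therefore suffices to find, for each $\mathbf X\in\mathcal U^m$, some $\mathbf X^*\in\mathcal U^m$ with

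$$\max\{F(\mathbf X),\,C_n(\mathbf X)\}\ \le\ F(\mathbf X^*)\ =\ C_n(\mathbf X^*).$$

**Step 1: Sort.** Let $y_0\le\dots\le y_\nu$ be the block maxima of $\mathbf X$ in sorted order, and set $X_i^*=y_b$ for $i\in K_b$. Every sum of $\mathbf X^*$ over a scattered set equals a sum of $\mathbf X$ over a scattered set of the same size, so $\mathbf X^*\in\mathcal U^m$. Moreover, every scattered set $I$ of size $\nu-k+1$ satisfies

$$\sum_{i\in I}X_i\ \le\ y_k+\dots+y_\nu\ =\ \sum_{b=k}^\nu X^*_{r(b)}. \tag{3}$$

In particular, $F(\mathbf X)\le F(\mathbf X^*)$.

**Step 2: Trace back under $\mathbf X$.** Only $m-1$ indices lie strictly between $i-m$ and $i$. So, for $i>m$, one of the $m$ largest of $C_1,\dots,C_{i-1}$ has index at most $i-m$. By Eq. (1), every job $i$ thus satisfies

$$C_i=A_i+X_i\qquad\text{or}\qquad C_i\le C_l+X_i\ \text{ for some } l\le i-m. \tag{4}$$

Start at job $n$ and move from $i$ to $l$ until the first alternative holds. The jobs visited are at least $m$ apart, so they form a scattered set $I$. Writing $|I|=\nu-k+1$, we have $\min I\le r(k)$. Hence, by Eq. (3),

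$$C_n(\mathbf X)\le A_{r(k)}+\sum_{i\in I}X_i\le F(\mathbf X^*).$$

**Step 3: Evaluate under $\mathbf X^*$.** Adding a number to a list cannot lower its $m$-th largest entry, so $L_i$ is nondecreasing in $i$. So are $A_i$ and $X_i^*$, and therefore so is $C_i$. It follows that $L_i=C_{i-m}$ for $i>m$, and Eq. (1) becomes

$$C_{r(0)}=A_{r(0)}+X^*_{r(0)},\qquad C_{r(b)}=\max\big(A_{r(b)},C_{r(b-1)}\big)+X^*_{r(b)}\quad(1\le b\le\nu).$$

Unrolling this recursion gives $C_n(\mathbf X^*)=F(\mathbf X^*)$. □

Theorem 1 is Proposition 1 of BBY without the restrictions $\Gamma_m\ge0$ and $\gamma_m\le\Gamma_m$. The proof uses only that the bound on a scattered sum depends on the number of its terms alone. In particular, it remains valid if the constraint $\mathbf X\ge0$ is dropped.

### 3.2. Closed Form Bounds

Assume now that $\alpha_a=\alpha_s=\alpha$ and $\rho<1$. Put $\delta=m/\lambda-1/\mu=m(1-\rho)/\lambda>0$, and define

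$$H_\Gamma(t)=\max_{0\le x\le t}\big(\Gamma x^{1/\alpha}-\delta x\big).$$

If $\Gamma\le0$, then $H_\Gamma=0$. If $\Gamma>0$, the function being maximized is concave, with stationary point $x^*=(\Gamma/(\alpha\delta))^{\alpha/(\alpha-1)}$. Hence

$$H_\Gamma(t)=\begin{cases}\Gamma t^{1/\alpha}-\dfrac{m(1-\rho)}{\lambda}\,t, & \text{if } t<\left(\dfrac{\lambda\Gamma}{\alpha m(1-\rho)}\right)^{\alpha/(\alpha-1)},\\[3mm] \dfrac{\alpha-1}{\alpha^{\alpha/(\alpha-1)}}\cdot\dfrac{\lambda^{1/(\alpha-1)}\,\Gamma^{\alpha/(\alpha-1)}}{[m(1-\rho)]^{1/(\alpha-1)}}, & \text{otherwise.}\end{cases} \tag{5}$$

#### Initially Empty Queues

**Theorem 2. (Bound for an Initially Empty Queue)** *Under Assumption 1, let $n_0=0$, $\alpha_a=\alpha_s=\alpha$, $\rho<1$ and $\Gamma=m^{1/\alpha}\Gamma_a+\Gamma_m^+$. Then*

$$\widehat S_n\le\frac1\mu+\Gamma_m^++H_\Gamma(\nu).$$

*Proof of Theorem 2.* Consider a term of Eq. (2) with $r(k)>n_0$, and put $x=\nu-k$. It contains $x+1$ scattered service times and $mx$ interarrival times. By Assumption 1 and the inequality $(x+1)^{1/\alpha}\le x^{1/\alpha}+1$, it is at most

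$$\frac{x+1}{\mu}+\Gamma_m^+(x+1)^{1/\alpha}-\frac{mx}{\lambda}+\Gamma_a(mx)^{1/\alpha}\ \le\ \frac1\mu+\Gamma_m^++\Gamma x^{1/\alpha}-\delta x. \tag{6}$$

Since $n_0=0$, every term is of this kind, and $0\le x\le\nu$. □

#### Initially Nonempty Queues

**Theorem 3. (Bound for an Initially Nonempty Queue)** *Under Assumption 1, let $n_0\in K_\phi$, $\alpha_a=\alpha_s=\alpha$, $\rho<1$ and $\Gamma=m^{1/\alpha}\Gamma_a+\Gamma_m^+$. Then*

$$\widehat S_n\le\max\Big\{G-\tau,\ \ \frac1\mu+\Gamma_m^++H_\Gamma(\nu-\phi)\Big\}.$$

*Proof of Theorem 3.* Consider the $k$-th term of Eq. (2). If $r(k)>n_0$, then $k\ge\phi$, so Eq. (6) applies with $x\le\nu-\phi$. If $r(k)\le n_0$, the interarrival sum equals $\sum_{i>n_0}T_i\ge\tau$, and the service sum is at most $\sum_{b=0}^\nu X_{r(b)}\le G$. □

With Eq. (5) substituted, these are Theorems 3 and 4 of BBY. The second branch of their Theorem 3 is printed without the constant $1/\mu+\Gamma_m^+$, although their Eq. (17) includes it. The constant is needed. Take $\gamma_a=\gamma_m=\Gamma_m=0$, $T_i=1/\lambda$, $X_i=1/\mu$ and $n>m$. Then $S_n\ge1/\mu$, while the printed bound tends to $0$ as $\Gamma_a\downarrow0$.

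## 4. Analysis of Queues in Series

Now let the $n$ jobs pass through $J$ FCFS queues in series, each with $m$ servers. Simultaneous arrivals at a queue keep their previous order.

**Assumption 2.** *Let $X_i^{(j)}$ be the service time of the $i$-th arrival at queue $j$. The vector $\mathbf X^{(j)}$ lies in the set $\mathcal U_j$, assumed nonempty, of all $\mathbf X\ge0$ such that*

$$\sum_{i\in I}X_i\le\frac{|I|}{\mu_j}+\Gamma_m^{(j)}|I|^{1/\alpha_s^{(j)}}\qquad\text{for every scattered set } I.$$

BBY argue as if no overtaking occurs, in which case the $i$-th arrival is job $i$ at every queue. We allow overtaking. Here $\widehat S_n(\mathbf T)$ denotes the largest total system time of job $n$ over $\mathcal U_1\times\dots\times\mathcal U_J$, and $\widehat S_n$ is its supremum over $\mathcal U^a$.

### 4.1. Worst Case Performance

Let $g_j(p)$ be the largest sum of a vector in $\mathcal U_j$ over a scattered set of size $p$. The feasibility argument in Step 1 allows the block maxima to be assigned to the blocks in any order. Therefore

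$$g_j(\ell-k+1)=\max_{\mathbf X\in\mathcal U_j}\sum_{b=k}^{\ell}X_{r(b)},\qquad 0\le k\le\ell\le\nu, \tag{7}$$

and some maximizer is constant on each block.

**Theorem 4. (Worst Case System Time for Queues in Series)** *Under Assumption 2, for every $\mathbf T\ge0$, and with $k_{J+1}=\nu$,*

$$\widehat S_n(\mathbf T)\le\max_{0\le k_1\le\dots\le k_J\le\nu}\left(\sum_{j=1}^Jg_j(k_{j+1}-k_j+1)-\sum_{i=r(k_1)+1}^nT_i\right). \tag{8}$$

*Equality holds if the arrival times are constant on each block, and in particular if $m=1$.*

*Proof of Theorem 4.* Let $D_i^{(j)}$ be the time of the $i$-th departure from queue $j$, and let $D_i^{(0)}=A_i$. Queue $j$ obeys Eq. (1) with arrival times $D_i^{(j-1)}$.

Fix $\ell$. One of the first $r(\ell)$ arrivals at queue $j$ completes service no earlier than $D^{(j)}_{r(\ell)}$. Trace back from it using Eq. (4). This gives a scattered set of some size $p$ whose least index is at most $r(\ell)-(p-1)m$. That index is positive, so $k=\ell-p+1\ge0$, and the index is at most $r(k)$. Hence

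$$D^{(j)}_{r(\ell)}\le\max_{0\le k\le\ell}\Big(D^{(j-1)}_{r(k)}+g_j(\ell-k+1)\Big).$$

Apply this for $j=J,\dots,1$, starting with $\ell=\nu$. Since job $n$ leaves by time $D_n^{(J)}$, Eq. (8) follows.

For the equality, suppose that the arrival and service times at a queue take constant values $a_b$ and $x_b$ on each block $K_b$. Let $c_b=\max(a_b,c_{b-1})+x_b$, with $c_{-1}=-\infty$. This sequence is nondecreasing, so induction on $i$ gives $L_i=c_{b-1}$ and $C_i=c_b$ for $i\in K_b$. Thus the jobs leave in order, their departure times are constant on each block, and

$$c_\ell\ge a_k+x_k+\dots+x_\ell\qquad\text{for } k\le\ell.$$

Choose $k_1,\dots,k_J$ attaining the maximum in Eq. (8). At queue $j$, use a maximizer of Eq. (7) for $(k,\ell)=(k_j,k_{j+1})$ that is constant on each block. Adding the last inequality over the $J$ queues shows that the bound is attained. □

Theorem 5 of BBY asserts equality in Eq. (8) for all $\mathbf T$. This is false, so the assertion cannot be proved as stated. Their closed form bounds use only the inequality.

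**Example. (Strict Inequality)** Let $m=J=2$ and $n=4$, with both tail coefficients equal to $2$ and arrival times $0,5,5,5$. Take $\mu_1=1$, $\Gamma_m^{(1)}=1$, $\mu_2=1/2$ and $\Gamma_m^{(2)}=0$. Then $g_1(1)=2$, $g_1(2)=2+\sqrt2$ and $g_2(p)=2p$. The right side of Eq. (8) equals $g_1(1)+g_2(2)=6$.

Consider any feasible service times. Job 1 has left the network before the others arrive, so measure time from their arrival. At the first queue,

$$X_2+X_3\le2+\sqrt2\qquad\text{and}\qquad X_2+X_4\le2+\sqrt2.$$

So one of jobs 2 and 3 reaches the second queue by time $1+\sqrt2/2$, and all three jobs reach it by time $2+\sqrt2$. Each service there takes at most $2$. The first of the three therefore leaves by time $3+\sqrt2/2$, and after that nobody waits. Since $2+\sqrt2<3+\sqrt2/2$, all three have started service by time $3+\sqrt2/2$. Thus

$$\widehat S_4(\mathbf T)\le5+\sqrt2/2<6.$$

This conclusion does not depend on how the service times at the second queue are indexed. It also holds if each queue maximizes only its own system time, as BBY suppose.

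### 4.2. Closed Form Bounds

**Theorem 5. (Bounds for Empty and Nonempty Queues in Series)** *Under Assumptions 1(a) and 2, let $\mu_j=\mu$ and $\alpha_s^{(j)}=\alpha_a=\alpha$ for all $j$, and let $\rho<1$. Put $\beta_j=(\Gamma_m^{(j)})^+$ and*

$$\Gamma_*=\Big(\sum_{j=1}^J\beta_j^{\alpha/(\alpha-1)}\Big)^{(\alpha-1)/\alpha},\qquad \Gamma=m^{1/\alpha}\Gamma_a+\Gamma_*,\qquad c=\frac J\mu+\sum_{j=1}^J\beta_j .$$

**(a)** *If $n_0=0$, then $\widehat S_n\le c+H_\Gamma(\nu)$.*

**(b)** *If $n_0\in K_\phi$, then*

$$\widehat S_n\le\max\Big\{\frac{\nu+J}{\mu}+\Gamma_*(\nu+J)^{1/\alpha}-\tau,\ \ c+H_\Gamma(\nu-\phi)\Big\}.$$

*Proof of Theorem 5.* Fix a term of Eq. (8), and put $x_j=k_{j+1}-k_j$ and $x=\sum_jx_j=\nu-k_1$. Its service part is at most

$$\frac{x+J}{\mu}+\sum_j\beta_j(x_j+1)^{1/\alpha}.$$

Hölder's inequality gives $\sum_j\beta_jz_j^{1/\alpha}\le\Gamma_*(\sum_jz_j)^{1/\alpha}$ for all $z_j\ge0$.

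If $r(k_1)>n_0$, use $(x_j+1)^{1/\alpha}\le x_j^{1/\alpha}+1$ and take $z_j=x_j$. Bounding the interarrival sum as in Eq. (6), we find that the term is at most $c+\Gamma x^{1/\alpha}-\delta x$. Here $x\le\nu$ in case (a) and $x\le\nu-\phi$ in case (b).

If $r(k_1)\le n_0$, which happens only in case (b), take $z_j=x_j+1$. The service part is then at most $(\nu+J)/\mu+\Gamma_*(\nu+J)^{1/\alpha}$, and the interarrival sum is at least $\tau$. □

Part (a) implies Theorem 6 of BBY, which passes to the constant branch of Eq. (5) slightly earlier and is thus slightly weaker. Part (b) is their Theorem 7 with the omitted constant $c$ restored. The deterministic example after Theorem 3, with $T_i=1/\lambda$ for $i>n_0$ and $n$ large, shows that their printed bound fails without it.

**Remark.** For $m=1$, BBY use a larger service set that constrains only sums over consecutive jobs. In that case Eq. (1) is Lindley's recursion, and unrolling it produces only such sums. Theorems 1, 2, 3 and 5 therefore hold for that set as well.

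## 5. Concluding Remarks

The worst case formula for a multi-server queue rests on two facts. A job's delay can be charged to a chain of jobs from distinct blocks, and the uncertainty set lets us move the longest service times to the last blocks. In a series of queues the first fact still gives the upper bound. The second may not help, because an upstream queue can be required to have its long services early, and later jobs can then overtake them. We have not determined the exact worst case for multi-server queues in series with general arrival times. We also have not addressed the average case approximations of BBY or their extension to feedforward routing.

## References

C. Bandi, D. Bertsimas, and N. Youssef (BBY). Robust transient multi-server queues and feedforward networks. Manuscript submitted to *Operations Research*.

C. Bandi, D. Bertsimas, and N. Youssef. Robust queueing theory. *Operations Research*, 63(3):676–700, 2015.

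C. Bandi, D. Bertsimas, and N. Youssef. Robust transient analysis of multi-server queueing systems and feed-forward networks. *Queueing Systems*, 89, 2018.

D. Bertsimas, D. Gamarnik, and A. Rikun. Performance analysis of queueing networks via robust optimization. *Operations Research*, 59(2):455–466, 2011.

C.-S. Chang. *Performance Guarantees in Communication Networks*. Springer, 2000.

M. Fidler, B. Walker, and Y. Jiang. Non-asymptotic delay bounds for multi-server systems with synchronization constraints. arXiv:1610.06309, 2016.

R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45(9):1563–1581, 1966.

J. Kiefer and J. Wolfowitz. On the theory of queues with many servers. *Transactions of the American Mathematical Society*, 78:1–18, 1955.

N. Krivulin. A recursive equations based representation of the G/G/m queue. *Applied Mathematics Letters*, 7(3):73–77, 1994.

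D. V. Lindley. The theory of queues with a single server. *Mathematical Proceedings of the Cambridge Philosophical Society*, 48(2):277–289, 1952.
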